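\documentclass[12pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Cost of One Hyperparameter in the Variant of AIC\\
based on the Bayesian Marginal Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kawakubo, Kubokawa and Srivastava assess the marginal density of a normal linear
regression model by its Kullback--Leibler risk at fixed regression coefficients.
Their criterion is unbiased when the prior precision is known. We ask what it
costs to estimate this one hyperparameter in a model with $n$ observations and
$p\le n/2$ coefficients. There are three results. First, the worst-case bias of
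the criterion is of order $1$, $p^{1/3}$ or $p^{1/2}$, according as the condition
number of the design is below, at or above $1+8n/(n-p)$. Second, the minimax
regret over all estimators of the hyperparameter has the same transition. When
$p/n$ is not too large, one index of the design determines both quantities, and
maximum marginal likelihood is minimax up to a constant. Third, below the
critical value an explicit correction makes the bias exponentially small,
uniformly in the coefficients. The correction is exact when the condition number
is at most two, which includes Zellner's prior.
\end{abstract}

\section{Introduction}

Since \citet{Aka73}, information criteria have been built by correcting a
maximized log-likelihood for its optimism. \citet{Aka80} applied this principle
to the marginal likelihood of a Bayesian model. His ABIC charges 2 for each
estimated hyperparameter, a charge calculated on the assumption that the
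parameters are drawn from the prior.

\citet{KKS}, hereafter KKS, also use the marginal density as a predictor. They
evaluate its Kullback--Leibler (KL) risk at fixed parameters, so that the prior
need not be right. For normal linear regression with $n$ observations, $p$
coefficients and a normal prior of known precision $\lambda$, they obtain the
exact correction $2n/(n-p-2)$. In applications they estimate $\lambda$ by
maximizing the marginal likelihood, and make no further correction.

\medskip
The two criteria thus charge 2 and 0 for the same hyperparameter. What is the
right charge when the coefficients are fixed, and how much risk must be paid for
not knowing $\lambda$? Since a single smooth parameter is fitted, one might
expect both quantities to be bounded. We show that this depends on the condition
number $\kappa$ of the information matrix relative to the prior, and that the
critical value is
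\begin{equation}\label{eq:crit}
\kappa_*=1+\frac{8n}{n-p}.
\end{equation}
For the ridge prior with $p/n\to0$, the critical design matrices are those whose
extreme singular values have ratio 3.

\medskip
We obtain three results. First, we determine the worst-case bias of the KKS
criterion up to absolute constants. It is bounded below $\kappa_*$, of order
$p^{1/3}$ in a window around $\kappa_*$, and of order
$\{p\log(\kappa/\kappa_*)\}^{1/2}$ above it. Second, we show that the minimax
regret over all estimators of $\lambda$ has the same order, and we give the order
of both quantities for an individual design. The order $\sqrt p$ occurs in
familiar models, such as a one-way layout with one small group. Third, we derive
the missing correction below the critical value. To our knowledge, neither the
transition nor the minimax problem has been studied before.

\medskip
Section~\ref{sec:gen} defines the bias and the regret and reviews related work.
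Section~\ref{sec:app} gives the corrected criterion and the two theorems.
Section~\ref{sec:ex} treats examples, and Section~\ref{sec:con} lists what remains
open. The proofs are in the Appendix.

\section{General}\label{sec:gen}

\subsection{Conventional information criteria}

Let $y$ have density $f(y|\beta,\sigma^2)$, and let $f_\pi(y|\sigma^2,\lambda)$
be its marginal density under a prior for $\beta$ with hyperparameter $\lambda$.
For an estimator $\hat\sigma^2$, put
\[
J(\lambda)=\int-2\log\{f_\pi(\tilde y|\hat\sigma^2,\lambda)\}\,
f(\tilde y|\beta,\sigma^2)\,d\tilde y .
\]
Up to a term that does not involve the predictor, this is twice the KL loss of
$f_\pi(\cdot|\hat\sigma^2,\lambda)$. Throughout, $E$ denotes expectation at fixed
$(\beta,\sigma^2)$. For known $\lambda$, the KKS criterion $\IC_{\pi,1}(\lambda)$
is an unbiased estimator of $E[J(\lambda)]$.

\subsection{Bias and regret}

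Let $\hat\lambda$ maximize $f_\pi(y|\hat\sigma^2,\lambda)$. The information to be
estimated is now $I=E[J(\hat\lambda)]$, and the term missing from the criterion is
\[
D=I-E[\IC_{\pi,1}(\hat\lambda)].
\]
We call $D$ the bias. The regret of an arbitrary estimator $\tilde\lambda$ is
\[
\rho(\tilde\lambda)=E\Big[J(\tilde\lambda)-\min_\lambda J(\lambda)\Big].
\]
We study the maximum bias and the minimax regret,
\[
\bar D=\sup_{\beta,\sigma^2}D,\qquad
\bar\rho=\inf_{\tilde\lambda}\sup_{\beta,\sigma^2}\rho(\tilde\lambda).
\]
In the regression model, $\rho(\hat\lambda)\le D$ (Appendix~\ref{app:basic}), so
\begin{equation}\label{eq:sand}
\bar\rho\le\sup_{\beta,\sigma^2}\rho(\hat\lambda)\le\bar D .
\end{equation}
It therefore suffices to bound $\bar D$ from above and $\bar\rho$ from below.

\subsection{Other results on estimated hyperparameters}

The correction of \citet{Tak76} allows a misspecified likelihood, but presupposes
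a unique and nondegenerate optimum. \citet{SF22} study the consistency of maximum
marginal likelihood when a true hyperparameter exists. \citet{JWH25} give
large-sample expressions for the excess mean squared error of empirical Bayes
estimators. Our bounds hold in finite samples, uniformly in $\beta$, and cover
degenerate and multiple optima.

The closest work is that of \citet{TR19}, who study the analog of $D$ for
squared error and tuning by Stein's unbiased risk estimate. They call it the
excess optimism, and bound it by a constant for scalar shrinkage with known
variance, which corresponds to $\kappa=1$. The argument for \eqref{eq:sand} is
theirs. \citet{MH18} describe how the jumps of an estimator contribute to its
optimism.

Likelihood equations for variance components are known to have multiple solutions
in unbalanced designs; see \citet{GDP12}. For ridge regression, \citet{SFUB21}
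prove, under further conditions, that the cross-validation loss is quasiconvex
when the spectrum is in an unspecified neighborhood of a flat one. \citet{TBS23}
prove that a joint posterior is unimodal for large $n$ when the prior variance is
bounded away from zero. These results give neither a sharp threshold nor the
statistical cost of crossing it.

Our proofs use the identity of \citet{Ste81}, the two-point method of
\citet{LeC73}, and summation by parts as in the theory of ordered smoothers
\citep{Kne94}. Expressing a minimax rate through a modulus of continuity is an
idea of \citet{DL91}.

\section{Application to Linear Regression Models}\label{sec:app}

\subsection{Criteria}

Let $y\sim N_n(X\beta,\sigma^2V)$, where $X$ is $n\times p$ of rank $p$. As in
KKS, the candidate model contains the true mean. The prior is
$\beta\sim N_p(0,\sigma^2\lambda^{-1}W)$ with $0<\lambda\le\infty$, and $V$ and
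$W$ are known positive definite matrices. Put
\[
m=n-p,\qquad a=n/m,
\]
so that $\kappa_*=1+8a$. \emph{We assume throughout that $m\ge\max(p,5)$}; hence
$1<a\le2$. With $\hat\beta$ the generalized least squares estimator, KKS use
$\hat\sigma^2=(y-X\hat\beta)^tV^{-1}(y-X\hat\beta)/n$ and
\[
\IC_{\pi,1}(\lambda)=-2\log\{f_\pi(y|\hat\sigma^2,\lambda)\}+\frac{2n}{m-2}.
\]
If the marginal likelihood has several maximizers, $\hat\lambda$ is the largest.

Let $d_1\le\dots\le d_p$ be the nonzero eigenvalues of $V^{-1/2}XWX^tV^{-1/2}$,
with orthonormal eigenvectors $o_1,\dots,o_p$. They are also the eigenvalues of
$WX^tV^{-1}X$. Put $\kappa_i=d_i/d_1$. The condition number is $\kappa=\kappa_p$.
The variables
\[
z_i=o_i^tV^{-1/2}y/\sigma\sim N(\theta_i,1),\qquad
S=n\hat\sigma^2/\sigma^2\sim\chi^2_m
\]
are independent, and $\theta$ ranges over $\mathbb R^p$ as $\beta$ does. We
replace $\lambda$ by the shrinkage factor of the weakest direction,
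$t=\lambda/(\lambda+d_1)\in(0,1]$, and write
\[
h_i(t)=\frac{\lambda}{\lambda+d_i}=\frac{t}{t+\kappa_i(1-t)} .
\]
To state the correction, define the following functions of $t$:
\[
s=\sum_{i=1}^p\frac{h_i'}{h_i},\qquad q_i=\frac{nh_i'}{s},\qquad
R_j=\sum_{i=1}^pq_i^{\,j}\frac{z_i^2}{S}\quad(j=1,2,3),
\]
\[
U=\one\{R_1<1\}\,R_1^{m/2-2}\left[2R_2+R_3-\frac{1-R_1}{2}
\left\{\sum_{i=1}^pq_i^2+(m-4)\frac{R_3}{R_1}\right\}\right].
\]
They are observable because $z_i^2/S$ does not involve $\sigma$. We propose
\begin{equation}\label{eq:IC}
\IC_{\pi,\lambda}=\IC_{\pi,1}(\hat\lambda)+\hat D,\qquad
\hat D=\int_0^1s(t)U(t)\,dt .
\end{equation}

\begin{prp}\label{prp:IC}
{\rm(i)} If $\kappa\le2$, then $E(\IC_{\pi,\lambda})=I$ for all $(\beta,\sigma^2)$.

{\rm(ii)} If $\kappa\le\kappa_*-\delta$ with $\delta>0$, then
$|E(\IC_{\pi,\lambda})-I|\le Ce^{-cp}$ for all $(\beta,\sigma^2)$, where $c,C>0$
depend only on $\delta$.
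\end{prp}

For Zellner's prior, $W=(X^tV^{-1}X)^{-1}$, we have $\kappa=1$ and the integral is
elementary.

\begin{prp}\label{prp:Z}
For Zellner's prior, let $F=\hat\beta^tX^tV^{-1}X\hat\beta/(p\hat\sigma^2)$ and
$R=\min(F,1)$. The exact correction is
\[
\hat D=R^{m/2}\left[\frac{4n}{mF}-\frac{n^2}{pF^2}
\left\{\frac{n-4}{m}-\frac{n-2}{m+2}R\right\}\right].
\]
\end{prp}

For $F\ge1$ this equals $4n/(mF)-2n^2(p-4)/\{pm(m+2)F^2\}$. As $p\to\infty$ and
$p/n\to0$, it tends to $2\{1-(1-1/F)^2\}$, which lies between the charges of KKS
and of the ABIC. We show next that other priors can behave very differently.

\subsection{Order of the bias and the regret}

Define
\[
\Phi_i(t)=ah_i(t)-\log h_i(t),\qquad \Phi(t)=\sum_{i=1}^p\Phi_i(t).
\]
For real $\mu$, let $t(\mu)$ be the largest minimizer of $\Phi(t)+\mu t$ over
$(0,1]$. The index of the design is
\[
L=\sup_{\mu\in\mathbb R}\{t(\mu)-t(\mu+\sqrt p)\}.
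\]
For $\mu\ge0$, $t(\mu)$ is the best value of $t$ when $S=m$ and the whole signal
lies in the weakest direction, with $a\theta_1^2=\mu$. Thus $L$ measures the
sensitivity of the best hyperparameter to that one coordinate.

\begin{thm}\label{thm:design}
Suppose that $\kappa\le K$ and $n\ge3\kappa p$. There are constants $c,C>0$,
depending only on $K$, such that
\[
c\sqrt p\,L\le\bar\rho\le\sup_{\beta,\sigma^2}\rho(\hat\lambda)\le\bar D
\le C\sqrt p\,L .
\]
\end{thm}

The proof is in Appendix~\ref{app:design}. In particular, for each such design
the estimator recommended by KKS is minimax up to a constant factor. The next
theorem gives the worst case among designs with a given condition number.

\begin{thm}\label{thm:phase}
Let $\eta=\log(\kappa/\kappa_*)$, with $\kappa_*$ as in \eqref{eq:crit}, and let
\[
\psi=\begin{cases}
1/|\eta|, & \eta\le-p^{-1/3},\\
p^{1/3}, & |\eta|\le p^{-1/3},\\
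\sqrt{p\eta}, & \eta\ge p^{-1/3}.
\end{cases}
\]
There are absolute constants $c,C>0$ with the following properties.

{\rm(i)} Every design satisfies $\bar\rho\le\bar D\le C\psi$.

{\rm(ii)} If $p\ge2$, $d_2=\dots=d_p$ and $p\eta\le n$, then
$\bar D\ge\bar\rho\ge c\psi$.
\end{thm}

The proof is in Appendix~\ref{app:phase}.

\begin{remark}
The threshold comes from convexity in $t$. Each $h_i$ is convex and $h_1(t)=t$ is
linear. A signal therefore adds a convex function to $\Phi$, and a signal in the
weakest direction merely tilts $\Phi$. By \eqref{eq:square} below, $\Phi_i$ is
convex exactly when $\kappa_i\le\kappa_*$. At the threshold its curvature vanishes
at one point. Above the threshold, a suitable tilt can make two separated values
of $\lambda$ equally good.
\end{remark}

\begin{remark}\label{rem:check}
The index is often easy to evaluate. If $\Phi''\ge\gamma p$ on $(0,1]$ for some
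$\gamma>0$, then $\sqrt p\,L\le1/\gamma$ by \eqref{eq:stat} below. If $\Phi''<0$
on an interval, then $t(\mu)$ jumps over that interval, and $L$ is at least its
length.
\end{remark}

\section{Examples}\label{sec:ex}

We take $V=I_n$ and the ridge prior $W=I_p$, which KKS use in their simulations.

\bigskip\noindent
\textbf{[1] Unbalanced one-way layout}.
Let $\beta$ consist of $p$ group means, so that the $d_i$ are the group sizes.
Suppose that one group has a single observation and the others have $N\ge3$ each.
Then $\kappa=N$, and $\kappa_*\to1+8N/(N-1)$ as $p\to\infty$. This limit exceeds
$N$ for $N\le9$ and is less than $N$ for $N\ge10$. By Theorem~\ref{thm:phase},
$\bar D$ and $\bar\rho$ stay bounded if $N\le9$, and are of order $\sqrt p$ if
$N\ge10$. Without the small group they are bounded for every $N$.

\bigskip\noindent
\textbf{[2] Autocorrelated explanatory variables}.
Let $X^tX$ be proportional to $(\phi^{|i-j|})$ with fixed $0<\phi<1$, and let
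$p\to\infty$ with $p/n\to0$. We claim that $\bar D$ and $\bar\rho$ are bounded for
$\phi<\phi_*$, and of order $\sqrt p$ for $\phi>\phi_*$, where $\phi_*\approx0.728$.

Put $b_0=(1+\phi^2)/(2\phi)$. After rescaling, $X^tX$ is the Toeplitz matrix with
symbol $1/(b_0-\cos\vartheta)$. By Szeg\H{o}'s theorem \citep{GS58}, the $d_i$ lie
in the range of the symbol, $d_1\to1/(b_0+1)$, and their empirical distribution
converges to that of the symbol at a uniform $\vartheta$. Hence $\Phi''/p$
converges uniformly on $[1/3,1]$. On $(0,1/3]$ we have $\Phi''\ge p$ by
Lemma~\ref{lem:basic}(b).

Let $u_i=1/(\lambda^{-1}+d_i^{-1})$ and $b=b_0+\lambda^{-1}$. At the limiting
value $a=1$, Lemma~\ref{lem:basic}(b) reads
\[
\Phi_i''=u_i^2\{1-2\lambda^{-1}(u_i-u_1)\}/(d_1^2t^4).
\]
The averages of $u_i^2$ and $u_i^3$ tend to $b(b^2-1)^{-3/2}$ and
$(b^2+1/2)(b^2-1)^{-5/2}$, and $u_1\to1/(b+1)$. So the limit of $\Phi''/p$ has the
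sign of
\[
b_0-\frac{b(2+2b-b^2)}{2b+1},\qquad b\ge b_0 .
\]
Over $b\ge1$, the fraction is largest at the root $b\approx1.307$ of
$4b^3-b^2-4b-2=0$, where it is approximately $1.0509$. Define $\phi_*$ by setting
$b_0$ equal to this maximum. The claim follows from Theorem~\ref{thm:design} and
Remark~\ref{rem:check}.

\section{Concluding Remarks}\label{sec:con}

Under the frequentist KL risk of KKS, one hyperparameter has a bounded cost below
the critical condition number, and the resulting bias can be removed. Above that
value the cost can be of order $\sqrt p$, and no other estimator of the
hyperparameter avoids a regret of this order.

Several questions remain. The theorems give orders of worst cases over $\beta$,
without sharp constants, and the lower bound does not cover
$\kappa>\kappa_*e^{n/p}$. We have not constructed a bias correction for
$\kappa\ge\kappa_*$, nor examined numerically how $\hat D$ affects the selected
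model. Finally, the lower bounds concern predictors that use one value of
$\lambda$. For squared error, \citet{BY20} obtain bounded regret by averaging
ridge estimators, and mixtures of marginal densities deserve a similar study.

\appendix
\section{Derivations of the Criteria}

Throughout the Appendix, $K\ge\max(\kappa,2)$ is an integer. The letters $c,C$
denote positive constants that depend only on $K$, unless stated otherwise. Put
\[
w=n/S,\quad x_i=1+\theta_i^2,\quad \xi_i=z_i^2-x_i,\quad T=\sum_ix_i,\quad
z^2=(z_1^2,\dots,z_p^2).
\]
Then $E\xi_i=0$, ${\rm var}(\xi_i)\le4x_i$ and $T\ge p$. For $u\in[0,\infty)^p$, let
\[
\ell(t;u)=\sum_i\{u_ih_i(t)-\log h_i(t)\}.
\]
We also write $e_i=\kappa_i-1$, $g_i=\kappa_i-e_it\in[1,\kappa_i]$ and
$v_i=1/h_i=\kappa_i/t-e_i$. Finally, $\epsilon_+$ and $\epsilon_-$ are the
positive and negative parts of $\epsilon=\kappa-\kappa_*$.

\begin{lem}\label{lem:basic}
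{\rm(a)} We have $t=h_1\ge\dots\ge h_p>0$, $1/\kappa\le h_i'\le\kappa$,
$h_i'/h_i\le\kappa/t$ and $h_i''\ge0$. Hence $\ell'(t;u)>0$ for
$t>\kappa^2p/\sum_iu_i$.

{\rm(b)} For real $b$,
\[
(bh_i-\log h_i)''=bh_i''+t^{-2}-e_i^2g_i^{-2}
=\kappa_ig_i^{-3}(v_i^2-e_iv_i+2be_i).
\]
In particular, $\ell''(t;u)\ge3p/(4t^2)$ for $t\le1/3$.

{\rm(c)} $\Phi_i''\ge c(v_i-e_i/2)^2+c\epsilon_--C\epsilon_+$.

{\rm(d)} For real $u_i$ and $j=1,2$,
$\sup_t|\sum_iu_ih_i^{(j)}(t)|\le C\max_k|\sum_{i\le k}u_i|$.

{\rm(e)} $E\exp(-bz_i^2)\le\exp\{-bx_i/(1+2b)\}$ for $b>0$, and
$P(\|z\|^2<T/2)\le e^{-T/24}$.

{\rm(f)} $E(w-a)^2\le C/m$ with $C$ absolute. For $\gamma>0$, the probability
$P(|w-a|\le\gamma/\sqrt m)$ has a positive lower bound depending only on $\gamma$.
\end{lem}

\begin{proof}
Parts (a) and (b) follow from $h_i=t/g_i$, $h_i'=\kappa_i/g_i^2$ and
$h_i''=2\kappa_ie_i/g_i^3$. For the last claim in (b), use
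$e_i/g_i\le1/(1-t)\le1/(2t)$. Taking $b=a$ gives
\begin{equation}\label{eq:square}
\Phi_i''=\frac{\kappa_i}{g_i^3}\left\{\Big(v_i-\frac{e_i}2\Big)^2
+\frac{e_i(\kappa_*-\kappa_i)}4\right\},\qquad
K^{-2}\le\frac{\kappa_i}{g_i^3}\le K .
\end{equation}
If $\epsilon>0$, the second term in braces is at least $-K\epsilon/4$. If
$\epsilon\le0$, both terms are nonnegative. In that case the second is at least
$\epsilon_-/4$ when $e_i\ge1$, and the first is at least $1/4\ge\epsilon_-/64$
when $e_i<1$. This proves (c).

As functions of $\kappa_i\in[1,K]$, both $h_i'(t)$ and $h_i''(t)$ are bounded and
Lipschitz, uniformly in $t$. Since the $\kappa_i$ are ordered, summation by parts
gives (d).

In (e), the expectation equals $(1+2b)^{-1/2}\exp\{-b\theta_i^2/(1+2b)\}$, and
$\log(1+2b)\ge2b/(1+2b)$. The tail bound is Markov's inequality with $b=1/4$.

In (f), $E(w-a)^2=a^2(2m+8)/\{(m-2)(m-4)\}$. The probability is at least
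$P\{|m/S-1|\le\gamma/(2\sqrt m)\}$. This is positive for each $m$ and has a
positive limit by the central limit theorem.
\end{proof}

\subsection{Expressions for the bias and the regret}\label{app:basic}

The marginal distribution is $N_n(0,\sigma^2(V+\lambda^{-1}XWX^t))$. With
$A=n\log(2\pi\hat\sigma^2)+\log|V|$, it follows that
\[
-2\log f_\pi(y|\hat\sigma^2,\lambda)=A+n+\ell(t;wz^2),\qquad
J(\lambda)=A+wm+\ell(t;wx).
\]
Thus $\hat\lambda$ corresponds to a minimizer $\hat t$ of $\ell(\cdot;wz^2)$.
Since $E(wm)=n+2n/(m-2)$,
\begin{equation}\label{eq:D}
D=-E\Big[w\sum_i\xi_ih_i(\hat t)\Big],\qquad
\rho(\tilde\lambda)=E\Big[\ell(\tilde t;wx)-\min_t\ell(t;wx)\Big].
\end{equation}
By independence, $E[\min_t\ell(t;wz^2)\,|\,w]\le\min_t\ell(t;wx)$. Hence
$\rho(\hat\lambda)\le D$, which gives \eqref{eq:sand}.

\subsection{Derivation of $\IC_{\pi,\lambda}$ in \eqref{eq:IC}}

Note that $\ell'(t;wz^2)=s(t)\{R_1(t)-1\}$. Define
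\[
\tilde h_i=\int_0^1h_i'(t)\one\{R_1(t)<1\}\,dt,\qquad
\tilde D=-E\Big[w\sum_i\xi_i\tilde h_i\Big].
\]
Whenever $\ell(\cdot;wz^2)$ is strictly convex, $\tilde h_i=h_i(\hat t)$.

We first show that $E\hat D=\tilde D$ for every design. Put $Q_j=SR_j$, $k=m/2$
and $G(u)=E[S^{-1}\one\{S>u\}]$. Then
\[
\tilde D=\int_0^1s(t)\,E\Big[\sum_iq_i(x_i-z_i^2)G(Q_1)\Big]dt .
\]
Write the density of $S$ as $\gamma_mu^{k-1}e^{-u/2}$, so that
$G'(u)=-\gamma_mu^{k-2}e^{-u/2}$. Since $k\ge5/2$, the function $g(z)=G(Q_1)$ has
bounded continuous derivatives up to order two. Stein's identity, applied twice,
gives $E[(x_i-z_i^2)g]=E[\partial_i^2g-2z_i\partial_ig]$. The expectation in the
integrand is therefore the expectation of
\begin{align*}
&\Big(2\sum_iq_i^2-4Q_2\Big)G'(Q_1)+4Q_3G''(Q_1)\\
&\qquad=\gamma_mQ_1^{k-2}e^{-Q_1/2}
\Big\{4Q_2+2Q_3-2\sum_iq_i^2-4(k-2)\frac{Q_3}{Q_1}\Big\}.
\end{align*}
The last expression equals $E(U\,|\,z)$, because
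\[
E[S^{1-k}\one\{S>u\}]=2\gamma_me^{-u/2},\qquad
E[S^{1-k}(S-u)_+]=4\gamma_me^{-u/2}.
\]
The product $sU$ is bounded, since $p/t\le s\le\kappa p/t$ and
$q_i\le n\kappa t/p$. Fubini's theorem now gives $E\hat D=\tilde D$.

\medskip
[Case of $\kappa\le2$].
Here $v_i\ge1\ge e_i$. By Lemma~\ref{lem:basic}(b), each $-\log h_i$ is convex,
and $-\log h_1$ is strictly convex. Hence $\tilde D=D$, which proves
Proposition~\ref{prp:IC}(i).

\medskip
[Case of $\kappa\le\kappa_*-\delta$].
Take $K=17$ and let the constants depend on $\delta$. By
Lemma~\ref{lem:basic}(c), $\Phi''\ge cp$. A noncentral chi-square variable is
stochastically larger than a central one. Quantile transforms therefore give
independent $\chi_1^2$ variables $\zeta_i\le z_i^2$. By
Lemma~\ref{lem:basic}(a) and (d), for all $t$,
\[
\ell''(t;wz^2)\ge\Phi''+\sum_i(w\zeta_i-a)h_i''
\ge cp-Cp|w-a|-Cw\max_k\Big|\sum_{i\le k}(\zeta_i-1)\Big| .
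\]
Chernoff's bound, a union bound over $k$ and $m\ge p$ show that the right side is
positive outside an event of probability at most $Ce^{-cp}$.

By Lemma~\ref{lem:basic}(a), both $h_i(\hat t)$ and $\tilde h_i$ lie between $0$
and $\min\{1,K^2p/(w\|z\|^2)\}$. Therefore
\[
w\Big|\sum_i\xi_i\{h_i(\hat t)-\tilde h_i\}\Big|
\le3K^2p+2wT\,\one\{\|z\|^2<T/2\}.
\]
The right side has second moment at most $Cp^2$, by Lemma~\ref{lem:basic}(e) and
(f). The left side vanishes outside the event above. The Cauchy--Schwarz
inequality gives $|D-\tilde D|\le Ce^{-cp}$, which proves
Proposition~\ref{prp:IC}(ii). \hfill$\Box$

\subsection{Derivation of Proposition~\ref{prp:Z}}

Here $h_i=t$, $s=p/t$ and $R_1=tF$. Put $r=tF$. Each $q_i$ equals $q=nr/(pF)$, and
$R_j=q^{j-1}r$. Hence
\[
\hat D=\int_0^Rp\,r^{m/2-3}
\Big[2qr-\frac{q^2}2\{n-4-(n-2)r\}\Big]dr ,
\]
and integrating the powers of $r$ gives the formula. \hfill$\Box$

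\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

Adding the optimality inequalities for two values of $\mu$ shows that $t(\mu)$ is
nonincreasing. It equals 1 for all sufficiently negative $\mu$, since $\Phi'$ is
bounded above. Also $\Phi'(t(\mu))\le-\mu$, with equality if $t(\mu)<1$. Thus
\begin{equation}\label{eq:stat}
\Phi'(t(\mu))-\Phi'(t(\mu'))\le\mu'-\mu\qquad(\mu<\mu').
\end{equation}
From $\Phi'=\sum_ih_i'(a-v_i)$, $v_i\ge1/t$ and Lemma~\ref{lem:basic}(a), we obtain
\begin{equation}\label{eq:range}
(a+\kappa\mu/p)^{-1}\le t(\mu)\le\kappa p/\mu\qquad(\mu>0).
\end{equation}
Put $\alpha=1/(2K^2)$ and
\[
L_0=\sup_{\alpha p\le\mu\le4Kp}\{t(\mu)-t(\mu+\sqrt p)\}.
\]
By \eqref{eq:range}, $t(\alpha p)\ge1/3$ and $t(4Kp)\le1/4$. At most $4K\sqrt p+1$
steps of length $\sqrt p$ cover the range between these two arguments, so
\begin{equation}\label{eq:L0}
L\ge L_0\ge c/\sqrt p .
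\end{equation}
The next three lemmas do not use the assumption $n\ge3\kappa p$.

\begin{lem}\label{lem:cover}
Let $0<t_1<t_2\le1$ and $b\ge0$. Suppose that any two values of $\mu$ with
$t(\mu)\in(t_1,t_2)$ differ by at most $b\sqrt p$. Then $t_2-t_1\le(b+1)L$. If
also $t_1\ge1/4$ and $t_2\le t(\alpha p)$, then $t_2-t_1\le(b+1)L_0$.
\end{lem}

\begin{proof}
Let $j=\lfloor b\rfloor+1>b$. By monotonicity, there is a $\mu$ with
$t(\mu)\ge t_2$ and $t(\mu+j\sqrt p)\le t_1$. Add the $j$ increments. For the
second claim, replace $\mu$ by $\max(\mu,\alpha p)$ and omit the increments that
start beyond $4Kp$, where $t(\cdot)\le t_1$ already holds.
\end{proof}

\begin{lem}\label{lem:upper}
$\bar D\le C\sqrt p\,L$.
\end{lem}

\begin{proof}
Let $N(t)=\sum_i\xi_ih_i(t)$ and $M=T^{-1/2}\sup_t|N'(t)|$. Then $M$ is
independent of $w$, and $EM^2\le C$ by Lemma~\ref{lem:basic}(d) and Doob's
inequality. If $t_0$ is a function of $w$ alone, then $E[wN(t_0)]=0$. Hence
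\eqref{eq:D} gives
\[
D\le EY,\qquad Y=wM\sqrt T\,|\hat t-t_0| .
\]
We choose $t_0$ according to the value of $w$.

\medskip
[Case of $wT\ge6K^2p$].
Let $t_0$ minimize $\ell(\cdot;wx)$, and put $\bar t=2K^2p/(wT)\le1/3$. If
$\|z\|^2\ge T/2$, then $\hat t,t_0\le\bar t$ by Lemma~\ref{lem:basic}(a). Both
minimizers are then interior, so
\[
\ell'(t_0;wx)=0,\qquad \ell'(\hat t;wx)=-wN'(\hat t).
\]
By Lemma~\ref{lem:basic}(b), $|\hat t-t_0|\le4\bar t^{\,2}wM\sqrt T/(3p)$, and so
$Y\le CM^2p/T\le CM^2$. By Lemma~\ref{lem:basic}(e) and the Cauchy--Schwarz
inequality, the event $\|z\|^2<T/2$ contributes at most
$C\sqrt Te^{-T/48}Ew\le C$. This case thus contributes at most $C$ to $EY$.

\medskip
[Case of $wT<6K^2p$].
Now $w\sqrt T\le C\sqrt{wp}$. Let $t_0$ minimize $\Phi+\Psi$, where
$\Psi=w\sum_i\theta_i^2h_i$ is convex. We have
\[
\ell(\cdot;wz^2)=\Phi+\Psi+\Big\{(w-a)\sum_ih_i+wN\Big\}.
\]
The function in braces has Lipschitz constant at most $b\sqrt p$, where
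$b=K\sqrt p\,|w-a|+C\sqrt w\,M$. By Lemma~\ref{lem:basic}(f), $Eb^2\le C$.

Suppose that $\hat t\ne t_0$, and call these two points $t_1<t_2$. Write
$f[u,u']$ for the slope of the chord of $f$ over $[u,u']$. If $t=t(\mu)$ lies in
$(t_1,t_2)$, the optimality of $t$, $t_1$ and $t_2$ and the convexity of $\Psi$ give
\begin{align*}
-\mu&\ge\Phi[t_1,t]\ge-\Psi[t_1,t]-b\sqrt p\ge-\Psi[t_1,t_2]-b\sqrt p,\\
-\mu&\le\Phi[t,t_2]\le-\Psi[t,t_2]+b\sqrt p\le-\Psi[t_1,t_2]+b\sqrt p .
\end{align*}
Lemma~\ref{lem:cover} yields $|\hat t-t_0|\le(2b+1)L$. This case thus contributes
at most
\[
C\sqrt p\,L\,E[\sqrt w\,M(2b+1)]\le C\sqrt p\,L .
\]
Adding the two contributions and using \eqref{eq:L0} proves the lemma.
\end{proof}

\begin{lem}\label{lem:lower}
Let $0<r\le\mu$, $\Delta=t(\mu)-t(\mu+r)>0$ and $B=\min(\kappa,2/\Delta)$. With
$Z\sim N(0,1)$,
\begin{equation}\label{eq:two}
\bar\rho\ge\frac{r\Delta}4\,P\Big(Z>\frac{3r}{2\sqrt\mu}\Big)\,
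P\Big\{|w-a|\le\frac r{2(Bp+3\mu)}\Big\}.
\end{equation}
Consequently, $\bar\rho\ge c\sqrt p\,L_0$.
\end{lem}

\begin{proof}
Put $\mu_0=\mu-r$ and $\mu_1=\mu+2r$. For $j=0,1$, let $P_j$ be the law with
$\sigma=1$ and $\theta=(\sqrt{\mu_j/a},0,\dots,0)$. Under $P_j$,
\[
\ell(t;wx)=\Phi(t)+\mu_jt+(w-a)\Big\{\sum_ih_i(t)+\frac{\mu_jt}a\Big\}.
\]
Let $\mathcal E$ be the last event in \eqref{eq:two}. Over an interval of length
at least $\Delta/2$, each $h_i$ has chord slope in $[0,B]$. On $\mathcal E$, the
last term in the display therefore has chord slope at most $r/2$ in absolute value
over such an interval.

Take any estimator $\tilde t$, and suppose that $\mathcal E$ occurs. If
$\tilde t\le t(\mu)-\Delta/2$, then under $P_0$ the optimality of $t(\mu)$ gives
\[
\ell(\tilde t;wx)-\ell(t(\mu);wx)\ge(r-r/2)\{t(\mu)-\tilde t\}\ge r\Delta/4 .
\]
Otherwise $\tilde t>t(\mu+r)+\Delta/2$, and comparison with $t(\mu+r)$ gives the
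same bound under $P_1$. The sum of the two regrets is thus at least
$(r\Delta/4)\int_{\mathcal E}\min(dP_0,dP_1)$. The two laws differ only in the
mean of $z_1$, by at most $3r/\sqrt\mu$, and $z_1$ is independent of
$\mathcal E$. So the integral is at least
$2P\{Z>3r/(2\sqrt\mu)\}P(\mathcal E)$. This proves \eqref{eq:two}.

Now let $\alpha p\le\mu'\le4Kp$, and split $[\mu',\mu'+\sqrt p]$ into $2K^2$
pieces of length $r=\alpha\sqrt p$. One piece $[\mu,\mu+r]$ has
$\Delta\ge\alpha\{t(\mu')-t(\mu'+\sqrt p)\}$. Since $r\le\alpha p\le\mu\le5Kp$ and
$p\le m$, both probabilities in \eqref{eq:two} are at least $c$, by
Lemma~\ref{lem:basic}(f). Take the supremum over $\mu'$.
\end{proof}

It remains to show that $L\le CL_0$ when $n\ge3\kappa p$. In that case
$m\ge2\kappa p$. For $t\ge t(\alpha p)$, \eqref{eq:range} gives
\[
v_i=1+\kappa_i(1/t-1)\le1+\kappa p/m+\kappa^2\alpha\le2\le2a .
\]
By Lemma~\ref{lem:basic}(b), $\Phi''\ge p/K^2$ on $[t(\alpha p),1]$, and also on
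$(0,1/4]$. By \eqref{eq:stat}, $t(\cdot)$ is then Lipschitz with constant $K^2/p$
on each of $(-\infty,\alpha p]$ and $[4Kp,\infty)$. Hence
$L\le L_0+2K^2/\sqrt p\le CL_0$, by \eqref{eq:L0}. Together with \eqref{eq:sand}
and Lemmas~\ref{lem:upper} and~\ref{lem:lower}, this proves the theorem.
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:phase}}\label{app:phase}

Fix a large absolute integer $K$, whose size is determined in
Appendix~\ref{app:large}. All constants below are then absolute. We treat
$\kappa\le K$ and $\kappa>K$ separately. In the second case we use only
\eqref{eq:D}, \eqref{eq:two} and parts (a), (b), (e), (f) of
Lemma~\ref{lem:basic}, none of which involves $K$.

\subsection{Case of $\kappa\le K$}

Here $c|\eta|\le|\epsilon|\le C|\eta|$.

\medskip
[Upper bound].
Let $\Delta=t(\mu)-t(\mu+\sqrt p)$. Since $v_i'\le-1$, the integral of
$(v_i-e_i/2)^2$ over an interval of length $\Delta$ is at least $\Delta^3/12$.
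Integrating Lemma~\ref{lem:basic}(c) and using \eqref{eq:stat}, we obtain
\[
c\Delta^3+c\epsilon_-\Delta\le p^{-1/2}+C\epsilon_+\Delta .
\]
If $\epsilon\le0$, this gives $\Delta\le C\min(p^{-1/6},p^{-1/2}/|\epsilon|)$. If
$\epsilon>0$, it gives $\Delta\le C\max(p^{-1/6},\sqrt\epsilon)$. Hence
$\sqrt p\,L\le C\psi$, and Lemma~\ref{lem:upper} proves (i).

\medskip
[Lower bound].
Let $\kappa_2=\dots=\kappa_p=\kappa$. If $\kappa\le8$, or if $p$ is below a fixed
constant, then $\psi\le C$, and Lemma~\ref{lem:lower} with \eqref{eq:L0} suffices.
So assume that $\kappa>8$ and that $p$ is large.

For $t\le0.8$ we have $v_p\ge3\ge a+1$, so $\Phi'(t)\le2-(p-1)/K<-\alpha p$. Thus
$t(\alpha p)\ge0.8$. The function $v_p-e_p/2$ vanishes at
\[
t_c=\frac{2\kappa}{3(\kappa-1)}\in\Big(\frac23,\frac{16}{21}\Big).
\]
By \eqref{eq:square} and $\Phi_1''=t^{-2}$, on $[1/2,1]$ we have
\[
\Phi''(t)\le Cp(t-t_c)^2+Cp\epsilon_--cp\epsilon_++4 .
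\]
Put $\delta=\gamma\psi/\sqrt p$ for a small constant $\gamma>0$. Since
$\psi\le C\sqrt p$, we may assume that $[t_c-\delta,t_c+\delta]\subset[0.5,0.8]$.
For $t<t'$ in this interval,
\[
\Phi'(t')-\Phi'(t)\le
2\delta\{(Cp\delta^2-cp\epsilon_+)_++Cp\epsilon_-+4\}.
\]
If $\psi\le p^{1/3}$, then $p\delta^3\le\gamma^3\sqrt p$. Otherwise
$\delta^2=\gamma^2\eta$, and the positive part vanishes for small $\gamma$. In
both cases $p\epsilon_-\delta\le C\gamma\sqrt p$. The right side is therefore at
most $\sqrt p$ when $\gamma$ is small enough.

Whenever $t(\mu)$ lies in the interval, $\mu=-\Phi'(t(\mu))$. So
Lemma~\ref{lem:cover} applies with $b=1$ and gives $L_0\ge\delta$. By
Lemma~\ref{lem:lower}, $\bar\rho\ge c\psi$, which is (ii).

\subsection{Case of $\kappa>K$}\label{app:large}

For large $K$ we have $\psi=\sqrt{p\eta}$ and
$\frac12\log\kappa\le\eta\le\log\kappa$.

\medskip
[Upper bound].
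Write $\hat h_i=h_i(\hat t)$, and define $\lambda'$ by
$1/\lambda'=2/\hat\lambda+1/d_1$. At $\lambda'$, the value of $h_i$ lies between
$\hat h_i/(1+\kappa)$ and $\hat h_i/2$. Comparing $\hat\lambda$ with $\lambda'$
gives
\[
w\sum_iz_i^2\hat h_i\le2p\log(1+\kappa).
\]
For $b>0$, put $Y_i=x_i-(1+2b)z_i^2$ and
$Y^*=\max_{0\le j\le p}\sum_{i\le j}Y_i$. Since
$1\ge\hat h_1\ge\dots\ge\hat h_p\ge0$, summation by parts gives
\[
-\sum_i\xi_i\hat h_i=2b\sum_iz_i^2\hat h_i+\sum_iY_i\hat h_i
\le2b\sum_iz_i^2\hat h_i+Y^* .
\]
By Lemma~\ref{lem:basic}(e), $E\exp\{bY_i/(1+2b)\}\le1$. The maximal inequality
for nonnegative supermartingales yields $P(Y^*>u)\le e^{-bu/(1+2b)}$, and so
$EY^*\le2+1/b$. Since $Y^*$ is independent of $w$, \eqref{eq:D} gives
\[
D\le4bp\log(1+\kappa)+(2+1/b)Ew .
\]
Taking $b=\{p\log(1+\kappa)\}^{-1/2}$ proves (i).

\medskip
[Lower bound].
Let $\kappa_2=\dots=\kappa_p=\kappa$. By Lemma~\ref{lem:basic}(b), as
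$\kappa\to\infty$,
\[
\Phi_p''(t)\to t^{-2}-(1-t)^{-2}\le-27/4
\]
uniformly in $t\in[2/3,3/4]$ and $a\le2$. On that interval $\Phi_1''\le9/4$. For
large $K$ we therefore have $\Phi''<0$ there, for every $p\ge2$. Hence there is a
$\mu_c$ such that $t(\mu)\ge3/4$ for $\mu<\mu_c$, and $t(\mu)\le2/3$ for
$\mu>\mu_c$.

If $\mu\ge0$ and $t(\mu)\ge3/4$, comparison with $t=1/2$ gives
\[
\mu/4\le\Phi(1/2)\le p\{1+\log(1+\kappa)\}.
\]
If $t(\mu)\le2/3$, comparison with $t=1$ gives
\[
\mu\{1-t(\mu)\}\ge\Phi(t(\mu))-\Phi(1)\ge(p-1)\log(\kappa/2)-2p .
\]
For large $K$, it follows that $\frac14p\log\kappa\le\mu_c\le5p\log\kappa$. In
particular $\mu_c\ge4$, and $\mu_c\le10p\eta\le20m$ by the assumption $p\eta\le n$.

Apply \eqref{eq:two} with $r=\sqrt{\mu_c}$ and $\mu=\mu_c-r/2$. Then $r\le\mu$,
$\Delta\ge1/12$ and $B\le24$. The ratio $r/\sqrt\mu$ is bounded, and
\[
\frac{r}{2(Bp+3\mu)}\ge\frac{c}{\sqrt{\mu_c}}\ge\frac{c}{\sqrt m}.
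\]
By Lemma~\ref{lem:basic}(f), $\bar\rho\ge c\sqrt{\mu_c}\ge c\psi$. This proves
(ii). \hfill$\Box$

\end{document}
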